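\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfd}{\mathsf{d}}
\newcommand{\sfe}{\mathsf{e}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\KL}[2]{\mathsf{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\tr}{tr}
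\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Ric}{Ric}

\begin{document}
\title[The price of mean independence]{Entropic vector quantile regression: The price of mean independence and Gaussian extremality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vector quantile regression adds to optimal transport the requirement that $k$ covariates be mean independent of the latent rank. We ask how much this can raise the cost when the covariates are only assumed integrable. First, for every nonnegative lower semicontinuous cost on Polish spaces, we show that the constrained cost is at most the largest average unconstrained cost that can be produced by revealing $k/2$ bits about each marginal. The budget $k/2$ cannot be reduced. Under entropic regularization at level $\varepsilon$, the bound holds with an extra term $\varepsilon k\log 2$. As a consequence, a measure satisfying Talagrand's inequality with constant $C$ can be coupled with itself, subject to any $k$ mean-independence constraints, at mean squared distance at most $(4\log 2)Ck$. On closed manifolds with Bakry--\'Emery curvature at least $K>0$, we obtain $\pi^2k/(4K)$, where $\pi^2/4$ is the best universal constant. Second, for a standard Gaussian reference and a Gaussian response, we prove that the $k$ leading principal components are the most costly among all $k$-dimensional covariates, at every regularization level.
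\end{abstract}

\maketitle

\section{Introduction}
\subsection{Overview}
Let $Y\in\R^{d_y}$ be a response with law $\nu_Y$, let $X\in\R^{d_x}$ be a centered vector of covariates, and let $\nu$ be the law of $(X,Y)$. Vector quantile regression (VQR), introduced in \cite{CCG16}, attaches to $(X,Y)$ a rank $U$ with a prescribed law $\mu$. The rank is chosen as close as possible to $Y$, subject to being useless for predicting $X$ in mean square. With an entropic penalty $\varepsilon\ge0$ \cite{CCDG22}, the problem is
\begin{equation}\label{eq:vqr}
\sfT^\varepsilon(\mu,\nu):=\inf\Big\{\tfrac12\E\|U-Y\|^2+\varepsilon I(U;X,Y):\ U\sim\mu,\ (X,Y)\sim\nu,\ \E[X\mid U]=0\Big\},
\end{equation}
where $I$ denotes mutual information. Removing the last constraint leaves the entropic optimal transport (OT) cost $\OT^\varepsilon(\mu,\nu_Y)$.

Kato and Wang \cite{KW26} developed duality theory for \eqref{eq:vqr} and solved it when $\mu=\calN(0,I_{d_y})$ and $(X,Y)$ is a nondegenerate Gaussian vector. In their solution, the covariates act by replacing the covariance matrix of $Y$ with a Schur complement, which is a perturbation of rank at most $d_x$. The \emph{price of mean independence},
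\[
\sfT^\varepsilon(\mu,\nu)-\OT^\varepsilon(\mu,\nu_Y),
\]
is therefore controlled by $d_x$ eigenvalues, however large $d_y$ may be.

One might expect this to be special to linear dependence, because a single real covariate can carry unlimited information about $Y$. For example, let $Y\sim\mu=\calN(0,I_{d_y})$, let $\varepsilon=0$, and let $X\in\R$ be a bounded, centered, injective Borel function of $Y$. The unconstrained cost is zero, while any rank that is \emph{independent} of $X$ costs $d_y$. We show that mean independence behaves differently: in this example it costs at most $1$.

Our main result (Theorem \ref{thm:main}) explains this without any Gaussian or Euclidean structure. Write the marginals as finite mixtures with common weights, $\mu=\sum_wp_w\alpha_w$ and $\nu_Y=\sum_wp_w\beta_w$. We prove that
\begin{equation}\label{eq:intro}
\sfT^\varepsilon(\mu,\nu)\le\sup\sum_wp_w\OT^\varepsilon(\alpha_w,\beta_w)+\varepsilon d_x\log2,
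\end{equation}
where the supremum is over mixtures in which the label $w$ carries at most $d_x/2$ bits about each marginal. In this sense each covariate costs at most one bit in total. The right-hand side involves only unconstrained problems, and it depends on $X$ only through $d_x$. The bound holds for all nonnegative lower semicontinuous costs on Polish spaces, and for $\varepsilon=0$ the information budget is optimal. It extends, again with the optimal budget, to prescribed conditional means that are feasible with a multiplicative margin.

Transport--entropy inequalities bound the right-hand side of \eqref{eq:intro}, so they imply constrained versions of themselves (Corollary \ref{cor:T}). For instance, the conditional means of any $k$ statistics of $n$ independent finite-valued variables can be made constant by changing at most $\sqrt{nk\log2}$ of the variables on average, while preserving their joint law. For VQR with a reference measure satisfying Talagrand's inequality, we obtain bounds free of $d_y$ (Corollary \ref{cor:vqr}). On closed manifolds with positive Bakry--\'Emery curvature, a separate argument gives the best universal constant (Theorem \ref{thm:ricci}).

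Finally, we return to the Gaussian case. For a standard Gaussian reference and a Gaussian response, we compute the largest price over all covariates of a given dimension, for every $\varepsilon\ge0$ (Theorem \ref{thm:gauss}). It is attained by the leading principal components. The isotropic form of the bound also holds for smooth strongly log-concave responses.

\subsection{Related literature}
Duality for VQR is studied in \cite{CCG16,CCG17,KW26}, and Sinkhorn-type algorithms in \cite{KW26b}. Carlier, Malamut and Sylvestre \cite{CMS25} treat general conditional moment constraints on compact spaces under a Slater-type condition, which plays a role similar to Assumption \ref{asmp}. These works concern a given constraint, whereas our bounds are uniform over all constraints of a given dimension. Removing the dependence on a feature at small distortion is also the aim of concept erasure. There, \cite{B23} solves the problem in which only linear predictors have to be defeated.

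Transport--entropy inequalities originate in \cite{M86,T96}; see \cite{GL10} for a survey. Versions with a constraint or penalty on mutual information appear in \cite{BWO23,L26,ZCOW26}. They do not involve conditional moment constraints.

The closest earlier tool is localization \cite{PW60,GM87,LS93,G03,FG06}. It cuts a log-concave measure into essentially $k$-dimensional pieces on which $k$ given functions keep mean zero. We use it in the proof of Theorem \ref{thm:gauss}, and the case $\varepsilon=0$ of that theorem is a short consequence of it. On Riemannian manifolds, Klartag \cite{K17} obtained localization for one constraint. His conjectured extension of the method to several constraints fails \cite{C21}. We are not aware of an earlier substitute that gives Corollary \ref{cor:T}, or Theorem \ref{thm:ricci} for $k\ge2$.

The finite-dimensional lemma behind Theorem \ref{thm:main} is related in spirit to Eldan's entropy-efficient decompositions \cite{E20}, and to the theorem of \cite{A05} on large subsets with inner products of one sign. We use neither. Its proof employs multiplicative perturbations of an extremal law, a familiar device in information theory \cite{GA12}. The proof of Theorem \ref{thm:ricci} is a two-point maximum principle of the kind used in \cite{AC13}.

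\subsection{Organization}
Section \ref{sec:main} states the general comparison and the constrained transport inequalities. Section \ref{sec:gauss} treats the Gaussian case. The corresponding proofs are in Sections \ref{sec:proofs} and \ref{sec:proofs gauss}.

\subsection{Notation}
We write $\calP(M)$ for the Borel probability measures on $M$, $\Pi(\alpha,\beta)$ for the couplings of $\alpha$ and $\beta$, $\mathsf W_p$ for the Wasserstein distance, $\mathsf{KL}$ for relative entropy, and $\Ent$ for differential entropy. Logarithms are natural, so one bit equals $\log2$. We set $0\cdot\infty=0$. The letter $\pi$ denotes a coupling, except in numerical constants such as $\pi^2/4$. The convex order is $\cx$.

For laws $\alpha,\beta$ on $\R^k$ with finite second moments and means $\bar\alpha,\bar\beta$, and for $\gamma\in\Pi(\alpha,\beta)$, let
\[
\cov(\gamma):=\int\langle b-\bar\alpha,x-\bar\beta\rangle\,d\gamma(b,x),\qquad
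\sfC(\alpha,\beta):=\max_{\gamma\in\Pi(\alpha,\beta)}\cov(\gamma)\ge0.
\]

\section{The price of mean independence}\label{sec:main}
\subsection{Constraints and splittings}
Let $\calU,\calZ$ be Polish spaces, $\mu\in\calP(\calU)$ and $\nu\in\calP(\calZ)$. Let $F\in L^1(\nu;\R^k)$ be centered. For $r\in L^1(\mu;\R^k)$, define
\[
\calQ_r:=\{\pi\in\Pi(\mu,\nu):\E_\pi[F(Z)\mid U]=r(U)\}.
\]
Given a lower semicontinuous cost $c:\calU\times\calZ\to[0,\infty]$ and $\varepsilon\ge0$, set
\[
\OT^\varepsilon(\alpha,\beta):=\inf_{\pi\in\Pi(\alpha,\beta)}\Big\{\int c\,d\pi+\varepsilon\KL{\pi}{\alpha\otimes\beta}\Big\}.
\]
Let $\sfT_r^\varepsilon$ be the same infimum for $(\mu,\nu)$, restricted to $\calQ_r$.

\begin{assumption}\label{asmp}
There are $\rho\in[0,1)$ and $\gamma\in\Pi(\mu,\nu)$ such that $r(U)=\rho\,\E_\gamma[F(Z)\mid U]$.
\end{assumption}

Mean independence is the case $r=0$, for which the assumption always holds with $\rho=0$. The martingale constraint is the case $\calU=\calZ=\R^k$, $F(z)=z$, $r(u)=u$. By Strassen's theorem \cite{S65}, the assumption with $\rho>0$ then says that $U/\rho\cx Z$. In every case $\rho\gamma+(1-\rho)\mu\otimes\nu\in\calQ_r$.

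A \emph{splitting} of $(\mu,\nu)$ is a finite family $(p_w,\alpha_w,\beta_w)$ of positive weights and probability measures with
\[
\sum_wp_w\alpha_w=\mu,\qquad\sum_wp_w\beta_w=\nu.
\]
Its \emph{rate} is $\max\{I_1,I_2\}$, where
\[
I_1:=\sum_wp_w\KL{\alpha_w}{\mu},\qquad I_2:=\sum_wp_w\KL{\beta_w}{\nu}.
\]
These are the mutual informations between the label $w$ and the two marginals. Define
\[
\sfS^\varepsilon(R):=\sup\Big\{\sum_wp_w\OT^\varepsilon(\alpha_w,\beta_w):\ \text{splittings of $(\mu,\nu)$ of rate at most $R$}\Big\}.
\]

\subsection{One bit per constraint}

\begin{theorem}\label{thm:main}
Suppose Assumption \ref{asmp} holds, and let
\[
R_\rho:=\frac k2\log\frac{2}{1-\rho}.
\]
\begin{enumerate}
\item[(i)] For every convex and weakly lower semicontinuous $J:\Pi(\mu,\nu)\to[0,\infty]$,
\[
\min_{\pi\in\calQ_r}J(\pi)\le\sup\ \inf_{\pi_w\in\Pi(\alpha_w,\beta_w)}J\Big(\sum_wp_w\pi_w\Big),
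\]
where the supremum is over splittings of rate at most $R_\rho$.
\item[(ii)] In particular, $\sfT_r^\varepsilon\le\sfS^\varepsilon(R_\rho)+2\varepsilon R_\rho$.
\end{enumerate}
\end{theorem}

To obtain \eqref{eq:intro}, apply (ii) to $(\mu,\nu_Y)$ with $F(y)=\E[X\mid Y=y]$ and $r=0$. Then draw $X$ from its conditional law given $Y$, conditionally independently of $U$. This gives $\E[X\mid U]=0$ and $I(U;X,Y)=I(U;Y)$.

The rate is optimal for every $k$ and $\rho$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\mu=\nu=\calN(0,I_k)$, $c(u,z)=\|u-z\|^2/2$, $F(z)=z$, and $r(u)=-\rho u$ with $\rho\in[0,1)$. Then Assumption \ref{asmp} holds, $\sfT^0_r=\sfS^0(R_\rho)$, and $\sfT_r^0>\sfS^0(R)$ for all $0\le R<R_\rho$.
\end{proposition}

\subsection{Constrained transport inequalities}
A probability measure $\mu$ on a Polish metric space $(M,\sfd)$ satisfies $\mathrm T_p(C)$ if
\[
\mathsf W_p^2(\alpha,\mu)\le2C\,\KL{\alpha}{\mu}\qquad\text{for all }\alpha\in\calP(M).
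\]

\begin{corollary}\label{cor:T}
Suppose $\mu$ satisfies $\mathrm T_p(C)$ for some $p\in[1,2]$. For every centered $F\in L^1(\mu;\R^k)$, there are random variables $U,U'$, both with law $\mu$, such that
\[
\E[F(U)\mid U']=0\qquad\text{and}\qquad\big(\E[\sfd^p(U,U')]\big)^{2/p}\le(4\log2)\,Ck.
\]
\end{corollary}

\begin{remark}
(i) The inequality $\mathrm T_2(1)$ holds for $\calN(0,I_d)$ \cite{T96}. Taking a Lipschitz image gives $\mathrm T_2(1/(2\pi))$ for the uniform law on $[0,1]^d$. More generally, $\mathrm T_2$ follows from a logarithmic Sobolev inequality \cite{OV00}, with no need for log-concavity.

(ii) A product measure on a product of $n$ finite sets satisfies $\mathrm T_1(n/4)$ for the Hamming distance \cite{M86}. This gives $\E[\sfd(U,U')]\le\sqrt{nk\log2}$. The order is correct. Take the uniform law on $\{-1,1\}^n$, with $k$ dividing $n$, and let $F_1,\dots,F_k$ be the sums over disjoint blocks of length $n/k$. If $\E[F(U)\mid U']=0$, then Jensen's and H\"older's inequalities give
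\[
2\E[\sfd(U,U')]\ge\sum_j\E|F_j(U)-F_j(U')|\ge\sum_j\E|F_j(U')|\ge\sqrt{nk/3}.
\]
\end{remark}

Under the curvature condition below, $\mathrm T_2(1/K)$ holds \cite{OV00}, and the best universal constant can be identified.

\begin{theorem}\label{thm:ricci}
Let $M$ be a compact connected Riemannian manifold without boundary. Let $d\mu=e^{-V}d\mathrm{vol}$ be a probability measure, where $V$ is smooth and $\Ric+\nabla^2V\ge K>0$. For every centered $F\in L^1(\mu;\R^k)$, there are $U,U'$, both with law $\mu$, such that
\[
\E[F(U)\mid U']=0\qquad\text{and}\qquad\E[\sfd^2(U,U')]\le\frac{\pi^2}{4}\,\frac kK.
\]
No constant smaller than $\pi^2/4$ is valid for all $M$ and $k$.
\end{theorem}

For $k=1$, resampling within the needles of \cite{K17} gives the better bound $2/K$. Theorem \ref{thm:ricci} shows that the analogous bound $2k/K$ is false in general. It also places the best constant in Corollary \ref{cor:T}, for $p=2$, between $\pi^2/4\approx2.47$ and $4\log2\approx2.77$. We do not determine that constant.

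We now return to VQR. In the next corollary and in Section \ref{sec:gauss}, $\nu$ is the law of $(X,Y)$ and $c(u,y)=\|u-y\|^2/2$.

\begin{corollary}\label{cor:vqr}
Let $\mu\in\calP(\R^{d_y})$ have a finite second moment and satisfy $\mathrm T_2(C)$. Suppose $\E[\|X\|+\|Y\|^2]<\infty$ and $\E[X]=0$. Put $\kappa:=(2\log2)Cd_x$, and let $\varepsilon\ge0$.
\begin{enumerate}
\item[(i)] We have $0\le\sqrt{\sfT^\varepsilon(\mu,\nu)}-\sqrt{\OT^\varepsilon(\mu,\nu_Y)}\le\sqrt\kappa$.
\item[(ii)] Suppose an optimal coupling for $\OT^\varepsilon(\mu,\nu_Y)$ satisfies $\E[Y\mid U]=\nabla\varphi(U)$, where $\nabla\varphi$ is $L$-Lipschitz on $\R^{d_y}$. Then $\sfT^\varepsilon(\mu,\nu)-\OT^\varepsilon(\mu,\nu_Y)\le L\kappa$.
\item[(iii)] Let $\varepsilon=0$. Suppose $\nabla\varphi$ pushes $\mu$ to $\nu_Y$, where $\varphi$ is $a$-strongly convex for some $a>0$ and $\nabla\varphi$ is $L$-Lipschitz on $\R^{d_y}$. Then every optimizer $(\tilde U,X,Y)$ of \eqref{eq:vqr} satisfies
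\[
\E\|\tilde U-(\nabla\varphi)^{-1}(Y)\|^2\le2L\kappa/a.
\]
\end{enumerate}
\end{corollary}

Part (iii) compares the regression rank with the rank that ignores the covariates. If $C$ and $L/a$ stay bounded, their mean squared difference per coordinate is $O(d_x/d_y)$, whether or not the linear model is correctly specified.

\section{Gaussian case}\label{sec:gauss}
For $\sigma>0$ and $\varepsilon\ge0$, let $\ell_\varepsilon(\sigma):=(\sigma^2+\varepsilon^2/4)^{1/2}-\varepsilon/2$. This is the positive root of
\begin{equation}\label{eq:riccati}
\ell^2+\varepsilon\ell=\sigma^2,
\end{equation}
the scalar form of the Riccati equation in \cite{KW26}. Define
\begin{equation}\label{eq:g}
g_\varepsilon(\sigma):=\sup_{0\le t<1}\Big\{t\sigma+\frac\varepsilon2\log(1-t^2)\Big\}
=\ell_\varepsilon(\sigma)-\frac\varepsilon2\log\Big(1+\frac{\ell_\varepsilon(\sigma)}{\varepsilon}\Big),
\end{equation}
where the last expression is read as $\sigma$ for $\varepsilon=0$. The function $g_\varepsilon$ is nonnegative and increasing.

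\begin{theorem}[Gaussian extremality]\label{thm:gauss}
Let $\mu=\calN(0,I_{d_y})$, $\varepsilon\ge0$, and $d_x\le d_y$. Let $X\in\R^{d_x}$ be centered and integrable, with arbitrary dependence on $Y$.
\begin{enumerate}
\item[(i)] If $Y\sim\calN(m_Y,\Sigma)$ and $\Sigma$ has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_{d_y}^2>0$, then
\[
\sfT^\varepsilon(\mu,\nu)-\OT^\varepsilon(\mu,\nu_Y)\le\sum_{j=1}^{d_x}g_\varepsilon(\sigma_j).
\]
Equality holds when $X$ consists of the first $d_x$ principal components of $Y-m_Y$.
\item[(ii)] If $Y$ has density $e^{-V}$, where $V$ is smooth on $\R^{d_y}$ and $\nabla^2V\succeq\sigma^{-2}I_{d_y}$, then
\[
\sfT^\varepsilon(\mu,\nu)-\OT^\varepsilon(\mu,\nu_Y)\le d_x\,g_\varepsilon(\sigma).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For a nondegenerate Gaussian vector $(X,Y)$, Theorem 3.1 of \cite{KW26} gives the price as $\sum_jg_\varepsilon(\sigma_j)-\sum_jg_\varepsilon(\tilde\sigma_j)$. Here $\tilde\sigma_j^2$ are the eigenvalues of the conditional covariance of $Y$ given $X$. In that case (i) follows from the interlacing inequalities $\tilde\sigma_j\ge\sigma_{j+d_x}$. The theorem extends this consequence of interlacing to nonlinear covariates.
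\end{remark}

\section{Proofs for Section \ref{sec:main}}\label{sec:proofs}

\subsection{Preliminary lemmas}
For a splitting of a pair $(\alpha,\beta)$ of laws on $\R^k$ with finite second moments, put
\begin{equation}\label{eq:AD}
A:=\sum_wp_w\langle\bar\alpha_w,\bar\beta_w\rangle-\langle\bar\alpha,\bar\beta\rangle,\qquad
D:=\sum_wp_w\sfC(\alpha_w,\beta_w).
\end{equation}
Thus $A$ is the covariance between the components, and $D$ is the largest average covariance within them. For all $\pi_w\in\Pi(\alpha_w,\beta_w)$,
\begin{equation}\label{eq:total}
\cov\Big(\sum_wp_w\pi_w\Big)\le A+D.
\end{equation}
The next lemma is the core of the proof. For $\rho=0$, it provides a splitting of small rate that forces a nonpositive covariance, however its components are coupled.

\begin{lemma}\label{lem:core}
Let $\gamma\in\calP(\R^k\times\R^k)$ have finite support, and let $\rho\in[0,1)$. Then the marginals of $\gamma$ have a splitting of rate at most $R_\rho$ with $A+D\le\rho\cov(\gamma)$.
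\end{lemma}

Fix nonempty finite sets $S,T\subset\R^k$. For $s\in[0,1]$, $\rho\in[0,1)$ and $R\ge0$, consider the following statement.
\begin{quote}
$\mathrm P(s,\rho,R)$: for every $\gamma\in\calP(S\times T)$, the marginals of $\gamma$ have a splitting of rate at most $R$ with $A+sD\le\rho\cov(\gamma)$.
\end{quote}
The trivial splitting proves $\mathrm P(0,0,0)$. We will increase first $s$ and then $\rho$ in small steps.

We begin with a geometric reformulation. Let $\sfe(\alpha):=\sum_b\alpha(b)\log\alpha(b)$, so that
\[
I_1=\sum_wp_w\sfe(\alpha_w)-\sfe(\alpha),\qquad I_2=\sum_wp_w\sfe(\beta_w)-\sfe(\beta).
\]
Let $\mathcal D_s$ be the convex hull of the points
\[
\big(\alpha,\ \beta,\ \sfe(\alpha),\ \sfe(\beta),\ \langle\bar\alpha,\bar\beta\rangle+s\,\sfC(\alpha,\beta)\big),\qquad\alpha\in\calP(S),\ \beta\in\calP(T).
\]
These points form a compact subset of a finite-dimensional space, so $\mathcal D_s$ is compact. Let $\mathcal D_s^+$ be the closed convex set obtained by adding arbitrary nonnegative numbers to the last three coordinates. For $\gamma$ with marginals $\alpha,\beta$, set
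\[
q(\gamma):=\big(\alpha,\ \beta,\ \sfe(\alpha)+R,\ \sfe(\beta)+R,\ \langle\bar\alpha,\bar\beta\rangle+\rho\cov(\gamma)\big).
\]
Then $\mathrm P(s,\rho,R)$ says exactly that $q(\gamma)\in\mathcal D_s^+$ for all $\gamma$. In particular, the set of $R$ for which it holds is closed.

\begin{lemma}\label{lem:witness}
Suppose $\mathrm P(s,\rho,R)$ fails. Then there are $\lambda_1,\lambda_2>0$ and $\gamma\in\calP(S\times T)$ with the following properties, where $\lambda:=\lambda_1+\lambda_2$ and $(B,X)\sim\gamma$.
\begin{enumerate}
\item[(i)] For every $R'\ge0$, every splitting of the marginals of $\gamma$ of rate at most $R'$ satisfies
\begin{equation}\label{eq:witness}
A+sD-\rho\cov(\gamma)>\lambda(R-R').
\end{equation}
\item[(ii)] Every real random variable $\zeta=\zeta(B,X)$ with mean zero satisfies
\begin{equation}\label{eq:second}
\lambda_1\E\big[\E[\zeta\mid B]^2\big]+\lambda_2\E\big[\E[\zeta\mid X]^2\big]+2(1-\rho)\big\langle\E[\zeta B],\E[\zeta X]\big\rangle\ge0.
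\end{equation}
\end{enumerate}
If $\rho=0$, then $\gamma$ can be chosen to be a product measure.
\end{lemma}

\begin{proof}
Choose $\gamma_0$ with $q(\gamma_0)\notin\mathcal D_s^+$. By strict separation, there is a linear functional $\Lambda$ with $\Lambda(q(\gamma_0))<\inf_{\mathcal D_s^+}\Lambda$. Its last three coefficients are nonnegative, because the infimum is finite. Since $\mathcal D_s$ is compact, we can increase them slightly and keep $\Lambda(q(\gamma_0))<\min_{\mathcal D_s}\Lambda$. After rescaling, they equal $\lambda_1,\lambda_2,1$ with $\lambda_1,\lambda_2>0$.

Let $\gamma$ minimize the continuous function $\Lambda\circ q$ over $\calP(S\times T)$. If $\rho=0$, this function depends only on the marginals, so we may take $\gamma$ to be a product. We still have $\Lambda(q(\gamma))<\min_{\mathcal D_s}\Lambda$. A splitting of the marginals of $\gamma$ gives a point of $\mathcal D_s$ whose first two entries agree with those of $q(\gamma)$. Therefore
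\[
\lambda_1(I_1-R)+\lambda_2(I_2-R)+A+sD-\rho\cov(\gamma)>0,
\]
which proves (i).

For (ii), consider $\gamma_t:=(1+t\zeta)\gamma$ for small $|t|$. Its marginals are those of $\gamma$ multiplied by $1+t\E[\zeta\mid B]$ and $1+t\E[\zeta\mid X]$. The last coordinate of $q(\gamma_t)$ is
\[
\rho\int\langle b,x\rangle\,d\gamma_t+(1-\rho)\big\langle\E B+t\E[\zeta B],\ \E X+t\E[\zeta X]\big\rangle,
\]
and the first term is affine in $t$. Hence the second derivative of $\Lambda(q(\gamma_t))$ at $t=0$ is the left-hand side of \eqref{eq:second}. It is nonnegative by minimality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:core}]
Choose $S,T$ so that $S\times T$ contains the given support. It suffices to prove $\mathrm P(1,\rho,R_\rho)$.

\underline{Step 1}. We show that for $0\le s'<s\le1$,
\begin{equation}\label{eq:step1}
\mathrm P(s',0,R')\ \Longrightarrow\ \mathrm P(s,0,R),\qquad R:=R'+\frac k2\,\frac{s-s'}{1+s'}.
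\end{equation}
Suppose the premise holds and the conclusion fails. Take $\lambda_1,\lambda_2$ and $\gamma=\alpha\otimes\beta$ from Lemma \ref{lem:witness}. Let $\Sigma_\alpha,\Sigma_\beta$ be the covariance matrices of $\alpha,\beta$. With $\zeta=\langle v,B-\bar\alpha\rangle+\langle v',X-\bar\beta\rangle$, inequality \eqref{eq:second} becomes
\[
\lambda_1v^\top\Sigma_\alpha v+\lambda_2v'^\top\Sigma_\beta v'+2v^\top\Sigma_\alpha\Sigma_\beta v'\ge0\qquad(v,v'\in\R^k).
\]
Letting $\Sigma_\alpha^{1/2}v$ and $\Sigma_\beta^{1/2}v'$ run through the unit vectors in the respective ranges, we get
\[
\|\Sigma_\alpha^{1/2}\Sigma_\beta^{1/2}\|_{\mathrm{op}}\le\lambda/2.
\]
Let $B',X'$ be any centered random vectors on a common probability space with covariance matrices $\Sigma_\alpha,\Sigma_\beta$. We can write $B'=\Sigma_\alpha^{1/2}\xi$ and $X'=\Sigma_\beta^{1/2}\eta$ with $\E\|\xi\|^2,\E\|\eta\|^2\le k$. Consequently,
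\begin{equation}\label{eq:covbound}
\E\langle B',X'\rangle\le k\lambda/2.
\end{equation}

By the premise, $(\alpha,\beta)$ has a splitting of rate at most $R'$ with $A+s'D\le0$. Draw a label $W$ with law $(p_w)$. Given $W=w$, draw $(\tilde B,\tilde X)$ from a coupling attaining $\sfC(\alpha_w,\beta_w)$. Now reflect the conditional mean of the second vector, by setting
\[
B':=(\tilde B-\bar\alpha_W)+(\bar\alpha_W-\bar\alpha),\qquad X':=(\tilde X-\bar\beta_W)-(\bar\beta_W-\bar\beta).
\]
In each expression, the first bracket has conditional mean zero given $W$, and the second is a centered function of $W$. So $B',X'$ are centered with covariance matrices $\Sigma_\alpha,\Sigma_\beta$, and $\E\langle B',X'\rangle=D-A$. By \eqref{eq:covbound},
\[
(1+s')D\le D-A\le k\lambda/2.
\]
It follows that $A+sD\le(s-s')D\le\lambda(R-R')$, contradicting \eqref{eq:witness}.

\underline{Step 2}. We show that for $0\le\rho'<\rho<1$,
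\begin{equation}\label{eq:step2}
\mathrm P(1,\rho',R')\ \Longrightarrow\ \mathrm P(1,\rho,R),\qquad R:=R'+\frac k2\,\frac{\rho-\rho'}{1-\rho}.
\end{equation}
Again suppose that only the premise holds, and take $\lambda_1,\lambda_2,\gamma$ from Lemma \ref{lem:witness}. Let $\zeta_1,\dots,\zeta_m$, with $m\le k$, be an orthonormal basis of the span of the coordinates of $X-\E X$ in $L^2(\gamma)$. Then $X-\E X=\sum_j\zeta_j\E[\zeta_jX]$, so
\[
\sum_j\big\langle\E[\zeta_jB],\E[\zeta_jX]\big\rangle=\cov(\gamma).
\]
Sum \eqref{eq:second} over $\zeta=\zeta_j$ and use that conditional expectation contracts $L^2$. This yields
\[
-\cov(\gamma)\le\frac{k\lambda}{2(1-\rho)}.
\]
The splitting supplied by the premise therefore satisfies
\[
A+D-\rho\cov(\gamma)\le-(\rho-\rho')\cov(\gamma)\le\lambda(R-R'),
\]
contradicting \eqref{eq:witness}.

\underline{Step 3}. Start from $\mathrm P(0,0,0)$. Apply \eqref{eq:step1} along a partition of $[0,1]$, and then \eqref{eq:step2} along a partition of $[0,\rho]$. As the meshes tend to zero, the resulting rates converge to
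\[
\frac k2\int_0^1\frac{ds}{1+s}+\frac k2\int_0^\rho\frac{dt}{1-t}=R_\rho.
\]
The set of admissible rates is closed, so $\mathrm P(1,\rho,R_\rho)$ holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
(i) The set $\Pi(\mu,\nu)$ is weakly compact. For bounded measurable $b:\calU\to\R^k$, define
\[
L_b(\pi):=\int\langle b(u),F(z)\rangle\,d\pi-\rho\int\langle b(u),F(z)\rangle\,d\gamma.
\]
This affine functional is weakly continuous on $\Pi(\mu,\nu)$. To see this, approximate first $F$ in $L^1(\nu)$ and then $b$ in $L^1(\mu)$ by bounded continuous maps. The error is uniform in $\pi$ because the marginals are fixed. By Assumption \ref{asmp}, $\calQ_r$ is the set of common zeros of the $L_b$ with $b$ simple. Thus $\calQ_r$ is compact and nonempty, and $J$ attains its minimum there.

We may assume that the right-hand side in (i) is finite. Let $a$ be any larger number. The set $\mathcal K:=\{J\le a\}$ is convex and compact. For every splitting of rate at most $R_\rho$, it contains a coupling of the form $\sum_wp_w\pi_w$. We must show that $\mathcal K$ meets $\calQ_r$.

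Suppose not. By compactness, there are finitely many simple maps $b_1,\dots,b_m$ such that $L_{b_1},\dots,L_{b_m}$ have no common zero in $\mathcal K$. Separate the origin from the compact convex set $(L_{b_1},\dots,L_{b_m})(\mathcal K)\subset\R^m$. This gives a simple map $b$ and $\delta>0$ such that
\begin{equation}\label{eq:sep}
L_b\ge\delta\quad\text{on }\mathcal K.
\end{equation}

Choose a centered simple map $\tilde F$ with $\|b\|_\infty\|F-\tilde F\|_{L^1(\nu)}<\delta/2$. Apply Lemma \ref{lem:core} to the law of $(b(U),\tilde F(Z))$ under $\gamma$, whose marginals we call $\tilde\alpha,\tilde\beta$. Lift the resulting splitting $(p_w,\tilde\alpha_w,\tilde\beta_w)$ by setting
\[
d\alpha_w:=\frac{d\tilde\alpha_w}{d\tilde\alpha}(b(u))\,d\mu(u),\qquad d\beta_w:=\frac{d\tilde\beta_w}{d\tilde\beta}(\tilde F(z))\,d\nu(z).
\]
This is a splitting of $(\mu,\nu)$ with the same rate. The images of $\alpha_w,\beta_w$ under $b,\tilde F$ are $\tilde\alpha_w,\tilde\beta_w$.

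Take $\pi=\sum_wp_w\pi_w\in\mathcal K$ with $\pi_w\in\Pi(\alpha_w,\beta_w)$. Since $\tilde F$ is centered, \eqref{eq:total} and Lemma \ref{lem:core} give
\[
\int\langle b,\tilde F\rangle\,d\pi\le\rho\int\langle b,\tilde F\rangle\,d\gamma.
\]
Replacing $\tilde F$ by $F$ changes each integral by less than $\delta/2$. Hence $L_b(\pi)<\delta$, contrary to \eqref{eq:sep}.

(ii) Take $J(\pi)=\int c\,d\pi+\varepsilon\KL{\pi}{\mu\otimes\nu}$. For $\pi_w\in\Pi(\alpha_w,\beta_w)$,
\[
\KL{\pi_w}{\mu\otimes\nu}=\KL{\pi_w}{\alpha_w\otimes\beta_w}+\KL{\alpha_w}{\mu}+\KL{\beta_w}{\nu}.
\]
By convexity of relative entropy, the infimum in (i) is at most $\sum_wp_w\OT^\varepsilon(\alpha_w,\beta_w)+\varepsilon(I_1+I_2)$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}
Assumption \ref{asmp} holds with $\gamma$ the law of $(U,-U)$. Every $\pi\in\calQ_r$ has $\E\langle U,Z\rangle=-\rho k$, so $\sfT_r^0=k(1+\rho)$.

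Fathi's inequality \cite{F18} states that $\mathsf W_2^2(\alpha,\beta)\le2\KL{\alpha}{\mu}+2\KL{\beta}{\mu}$ when $\mu=\calN(0,I_k)$ and $\alpha$ is centered. Apply it after centering $\alpha_w,\beta_w$ and dilating both by $\sqrt t$. The second moments cancel, leaving
\[
\Ent(\alpha_w)+\Ent(\beta_w)+k\log t\le t\,\sfC(\alpha_w,\beta_w)+k\log(2\pi).
\]
For a splitting of rate at most $R$, we have $\sum_wp_w\Ent(\alpha_w)=\Ent(\mu)-I_1\ge\frac k2\log(2\pi e)-R$, and likewise for $\beta_w$. Averaging with $t=e^{2R/k}$ gives $D\ge k/t$.

The same argument for the pairs $(\alpha_w,\alpha_w)$ shows that the average total variance of $\alpha_w$ is at least $k/t$. Thus $\sum_wp_w\|\bar\alpha_w\|^2\le k-k/t$, and likewise for $\beta_w$. Hence $-A\le k-k/t$, and
\[
\sum_wp_w\OT^0(\alpha_w,\beta_w)=k-A-D\le2k(1-e^{-2R/k}).
\]
The right-hand side is strictly increasing in $R$ and equals $k(1+\rho)$ at $R=R_\rho$. Together with Theorem \ref{thm:main}, this proves both claims. \qed

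\subsection{Proof of Corollary \ref{cor:T}}
By the triangle inequality and $\mathrm T_p(C)$,
\[
\mathsf W_p^2(\alpha,\beta)\le4C\big(\KL{\alpha}{\mu}+\KL{\beta}{\mu}\big).
\]
Take $c=\sfd^p$ and $\nu=\mu$. Concavity of $t\mapsto t^{p/2}$ gives $\sfS^0(R)\le(8CR)^{p/2}$. Apply Theorem \ref{thm:main} with $r=0$ and $R_0=\frac k2\log2$, and let $(U',U)$ have the minimizing law. \qed

\subsection{Proof of Theorem \ref{thm:ricci}}
Put $\kappa:=\pi^2k/(4K)$.

\underline{Step 1}. Smooth test maps $b:M\to\R^k$ suffice to characterize $\calQ_0$. The minimax theorem on the compact convex set $\Pi(\mu,\mu)$ therefore gives
\[
\min_{\pi\in\calQ_0}\int\sfd^2d\pi=\sup_{b\text{ smooth}}\ \min_{\pi\in\Pi(\mu,\mu)}\int\big(\sfd^2(u,z)-\langle b(u),F(z)\rangle\big)\,d\pi.
\]
For fixed $b$, the inner minimum is continuous in $F\in L^1(\mu;\R^k)$. So we may assume that $F$ is smooth and centered. By Kantorovich duality and uniform approximation, it suffices to show that $\int(f+h)\,d\mu\le\kappa$ whenever $f,h$ are smooth and
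\[
f(u)+h(z)+\langle b(u),F(z)\rangle\le\sfd^2(u,z)\qquad(u,z\in M).
\]

Let $P_t$ be the semigroup generated by $\mathcal L=\Delta-\langle\nabla V,\nabla\,\cdot\,\rangle$, and put
\[
\Phi_t(u,z):=P_tf(u)+P_th(z)+\langle P_tb(u),P_tF(z)\rangle.
\]
Then $\partial_t\Phi_t=(\mathcal L_u+\mathcal L_z)\Phi_t$, and $\Phi_t\to\int(f+h)\,d\mu$ as $t\to\infty$. We will prove that
\begin{equation}\label{eq:barrier}
\Phi_t\le a_t\sfd^2+\kappa(1-a_t),\qquad a_t:=e^{-2Kt}.
\end{equation}
Taking $u=z$ and $t\to\infty$ then gives the required bound.

\underline{Step 2}. Suppose \eqref{eq:barrier} fails. Then, for some $\eta,t_1>0$, the function
\[
\Phi_t-a_t\sfd^2-\kappa(1-a_t)-\eta t
\]
has a positive maximum on $[0,t_1]\times M\times M$. It is attained at a point $(t,u,z)$ with $t>0$, where
\begin{equation}\label{eq:time}
\partial_t\Phi_t\ge a_t\big(\pi^2k/2-2K\sfd^2(u,z)\big)+\eta.
\end{equation}

Let $\omega:[0,1]\to M$ be a minimizing constant-speed geodesic from $u$ to $z$. For a smooth vector field $\xi$ along $\omega$, put $\omega_\tau(s):=\exp_{\omega(s)}(\tau\xi(s))$. The energy of $\omega_\tau$ is at least the squared distance between its endpoints, with equality at $\tau=0$. Hence
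\[
\tau\mapsto\Phi_t(\omega_\tau(0),\omega_\tau(1))-a_t\int_0^1\|\dot\omega_\tau\|^2ds
\]
is maximal at $\tau=0$. The first variation formula gives $\nabla_u\Phi_t=-2a_t\dot\omega(0)$ and $\nabla_z\Phi_t=2a_t\dot\omega(1)$. The drift terms of $(\mathcal L_u+\mathcal L_z)\Phi_t$ therefore add up to
\begin{equation}\label{eq:drift}
-2a_t\int_0^1\nabla^2V(\dot\omega,\dot\omega)\,ds.
\end{equation}
The curves $\tau\mapsto\omega_\tau(s)$ are geodesics, so the second variation formula has no boundary term. With $\mathrm{Rm}$ the curvature tensor, it gives
\begin{multline}\label{eq:secondvar}
\nabla_u^2\Phi_t(\xi(0),\xi(0))+\nabla_z^2\Phi_t(\xi(1),\xi(1))+2\big\langle d(P_tb)_u\xi(0),\,d(P_tF)_z\xi(1)\big\rangle\\
\le2a_t\int_0^1\big(\|\xi'\|^2-\langle\mathrm{Rm}(\xi,\dot\omega)\dot\omega,\xi\rangle\big)\,ds.
\end{multline}

Let $n:=\dim M$ and $m:=\min\{k,n\}$. The differential $d(P_tb)_u$ has rank at most $m$. Choose a parallel orthonormal frame $e_1,\dots,e_n$ along $\omega$ with $d(P_tb)_ue_i(0)=0$ for $i>m$. Apply \eqref{eq:secondvar} to the fields
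\[
e_i\quad(i>m),\qquad\cos(\pi s/2)\,e_i\ \text{ and }\ \sin(\pi s/2)\,e_i\quad(i\le m).
\]
The mixed term vanishes for each of them. Summing, and using $\cos^2+\sin^2=1$, we obtain
\[
(\Delta_u+\Delta_z)\Phi_t\le2a_t\Big(\frac{\pi^2m}{4}-\int_0^1\Ric(\dot\omega,\dot\omega)\,ds\Big).
\]
Adding \eqref{eq:drift} and using the curvature bound gives $\partial_t\Phi_t\le a_t(\pi^2k/2-2K\sfd^2(u,z))$. This contradicts \eqref{eq:time} and proves \eqref{eq:barrier}.

\underline{Step 3}. For optimality, take the uniform law on the unit sphere $S^n$, $n\ge2$, with $K=n-1$, $k=n+1$ and $F(z)=z$. Every feasible pair satisfies $\E\cos\sfd(U,U')=\E\langle U,U'\rangle=0$. The function $s\mapsto\cos\sqrt s$ is convex and strictly decreasing on $[0,\pi^2]$, so Jensen's inequality gives $\E[\sfd^2(U,U')]\ge\pi^2/4$. Finally, $k/K\to1$ as $n\to\infty$. \qed

\subsection{Proof of Corollary \ref{cor:vqr}}
The lower bound in (i) follows from $I(U;X,Y)\ge I(U;Y)$. For the upper bounds, let $(U,Y)$ be optimal for $\OT^\varepsilon(\mu,\nu_Y)$. Draw $X$ given $Y$, conditionally independently of $U$. Apply Corollary \ref{cor:T} to $F(u):=\E[X\mid U=u]$, and draw $U'$ given $U$, conditionally independently of $(X,Y)$. Then $U'\sim\mu$ and
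\[
\E[X\mid U']=0,\qquad\tfrac12\E\|U-U'\|^2\le\kappa,\qquad I(U';X,Y)\le I(U;Y).
\]
Part (i) now follows from the triangle inequality in $L^2$.

In (ii), $\varphi$ has at most quadratic growth, and $\E\varphi(U')=\E\varphi(U)$. Therefore
\begin{equation}\label{eq:bregman}
\tfrac12\E\|U'-Y\|^2-\tfrac12\E\|U-Y\|^2=\E\big[\varphi(U')-\varphi(U)-\langle\nabla\varphi(U),U'-U\rangle\big].
\end{equation}
The right-hand side is at most $L\kappa$.

In (iii), put $U:=(\nabla\varphi)^{-1}(Y)$. Then $(U,Y)$ is optimal for $\OT^0(\mu,\nu_Y)$ because $\varphi$ is convex. Since $Y=\nabla\varphi(U)$, identity \eqref{eq:bregman} also holds with $\tilde U$ in place of $U'$. Its left-hand side is then at most $L\kappa$ by (ii), and its right-hand side is at least $\frac a2\E\|\tilde U-U\|^2$. \qed

\section{Proofs for Section \ref{sec:gauss}}\label{sec:proofs gauss}
In this section $d:=d_y$, $k:=d_x$ and $\mu=\calN(0,I_d)$.

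\subsection{Preliminary lemmas}
The three lemmas below are standard in substance. We prove them in the form needed.

\begin{lemma}\label{lem:gaussbound}
Let $G\sim\calN(0,I_m)$ and $H\sim\calN(0,\operatorname{diag}(s_1^2,\dots,s_m^2))$, with all $s_j>0$, be coupled arbitrarily. Let $t_j$ be the correlation of $G_j$ and $H_j$. Then
\[
\E\langle G,H\rangle-\varepsilon I(G;H)\le\sum_{j:\,t_j\ne0}g_\varepsilon(s_j).
\]
\end{lemma}

\begin{proof}
Since the $G_j$ are independent, $I(G;H)\ge\sum_jI(G_j;H_j)$. The residual of the linear regression of $G_j$ on $H_j$ has variance $1-t_j^2$. As Gaussian laws maximize entropy at given variance, $I(G_j;H_j)\ge-\frac12\log(1-t_j^2)$. Now use $\E\langle G,H\rangle=\sum_jt_js_j$ and \eqref{eq:g}.
\end{proof}

Caffarelli's contraction theorem \cite{C00} states that if a law has a log-concave density with respect to $\mu$, then the Brenier map from $\mu$ to that law is $1$-Lipschitz. For $f$ the identity, the next lemma is due to Harg\'e \cite{H04}.

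\begin{lemma}\label{lem:cx}
Let $Z$ have a log-concave density with respect to $\mu$, and let $f:\R^d\to\R^d$ be $L$-Lipschitz. Then $f(Z)-\E f(Z)\cx\calN(0,L^2I_d)$.
\end{lemma}

\begin{proof}
By Caffarelli's theorem, we may assume that $Z=B_1$ for a standard Brownian motion $B$. The Clark--Ocone formula gives $f(B_1)-\E f(B_1)=\int_0^1H_t\,dB_t$ with $\|H_t\|_{\mathrm{op}}\le L$. Add the integral $\int_0^1(L^2I_d-H_tH_t^\top)^{1/2}dB'_t$, where $B'$ is an independent Brownian motion. The added term has conditional mean zero given $B$, and the sum has law $\calN(0,L^2I_d)$ by L\'evy's characterization. Jensen's inequality completes the proof.
\end{proof}

For a convex set $P$ with $\mu(P)>0$, let $\mu_P$ be $\mu$ conditioned on $P$. Let $v_1(P)\ge\dots\ge v_d(P)$ be the eigenvalues of its covariance matrix, and put $\tau_P:=\sum_{j>k}v_j(P)$. The next lemma is the bisection argument of \cite{PW60,GM87,LS93}, with $k$ constraints.

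\begin{lemma}\label{lem:partition}
Let $F\in L^1(\mu;\R^k)$ be centered and let $\delta>0$. Up to a null set, $\R^d$ has a finite partition into convex sets $P$ of positive measure such that $\int_PF\,d\mu=0$ for each $P$ and $\sum_P\mu(P)\tau_P\le\delta$.
\end{lemma}

\begin{proof}
For $k=d$, use the trivial partition. Let $k<d$, and let $P$ be a convex cell with $\int_PF\,d\mu=0$. On the unit sphere of the span of the $k+1$ leading eigenvectors of the covariance of $\mu_P$, consider the map
\[
\theta\mapsto\int_{P\cap\{\langle u-\bar\mu_P,\theta\rangle>0\}}F\,d\mu\in\R^k.
\]
It is continuous and odd, so it has a zero $\theta$ by the Borsuk--Ulam theorem. The corresponding hyperplane cuts $P$ into two convex cells of positive measure, and $F$ integrates to zero on each.

Let $U\sim\mu_P$ and $\xi:=\langle U-\bar\mu_P,\theta\rangle$. Then $\E\xi^2\ge v_{k+1}(P)$, and $\E\xi^4\le3$ by Lemma \ref{lem:cx}. Conditioning on the side of the cut lowers the expected total variance of $U$ by at least
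\[
\E\big[\E[\xi\mid\operatorname{sign}\xi]^2\big]\ge(\E|\xi|)^2\ge\frac{(\E\xi^2)^3}{\E\xi^4}\ge\frac{v_{k+1}(P)^3}{3}.
\]
Starting from $\R^d$, cut every cell at each stage, and call the partitions $\mathcal A_n$. The initial total variance is $d$, so
\[
\sum_n\sum_{P\in\mathcal A_n}\mu(P)\,v_{k+1}(P)^3\le3d.
\]
Since $\tau_P\le d\,v_{k+1}(P)$, Jensen's inequality gives $\sum_{P\in\mathcal A_n}\mu(P)\tau_P\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}
In case (ii), set $\Sigma:=\sigma^2I_d$ and $\sigma_j:=\sigma$ for all $j$. We treat the two cases together.

\underline{Step 1}. We show that there is an optimal pair $(U,Y)$ for $\OT^\varepsilon(\mu,\nu_Y)$ such that, for every convex $P$ with $\mu(P)>0$, conditionally on $\{U\in P\}$,
\begin{equation}\label{eq:dom}
U-\bar\mu_P\cx\calN(0,I_d),\qquad Y-\E[Y\mid U\in P]\cx\calN(0,\Sigma).
\end{equation}
The first relation is Lemma \ref{lem:cx}.

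In case (i), let $\Lambda:=\ell_\varepsilon(\Sigma^{1/2})$ and $Y:=m_Y+\Lambda U+\eta$, where $\eta\sim\calN(0,\varepsilon\Lambda)$ is independent of $U$. This is the known Gaussian coupling \cite{J20}. By \eqref{eq:riccati}, $\Lambda^2+\varepsilon\Lambda=\Sigma$, so $Y$ has the right law. By \eqref{eq:g}, $\E\langle U,Y\rangle-\varepsilon I(U;Y)=\sum_jg_\varepsilon(\sigma_j)$. Lemma \ref{lem:gaussbound} shows that the pair is optimal, and hence
\begin{equation}\label{eq:otvalue}
\OT^\varepsilon(\mu,\nu_Y)=\tfrac12\big(d+\E\|Y\|^2\big)-\sum_{j=1}^dg_\varepsilon(\sigma_j).
\end{equation}
The convex order is preserved by linear maps and by adding an independent vector. So the second relation in \eqref{eq:dom} follows from the first.

In case (ii) with $\varepsilon=0$, Caffarelli's theorem shows that $Y$ is a $\sigma$-Lipschitz function of $U$ under the optimal coupling, and Lemma \ref{lem:cx} applies.

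It remains to consider case (ii) with $\varepsilon>0$. Put $\ell:=\ell_\varepsilon(\sigma)$. The optimal coupling has density $\exp\{(\langle u,y\rangle-\varphi(u)-\psi(y))/\varepsilon\}$ with respect to $\mu\otimes\nu_Y$, where
\[
\nabla\varphi(u)=\E[Y\mid U=u],\qquad e^{\psi(y)/\varepsilon}=\int e^{(\langle u,y\rangle-\varphi(u))/\varepsilon}\,d\mu(u).
\]
Under our assumptions, the entropic contraction theorem of Chewi and Pooladian \cite{CP23} gives $0\preceq\nabla^2\varphi\preceq\ell I_d$. Thus $\chi(u):=(\ell\|u\|^2/2-\varphi(u))/\varepsilon$ is convex. Completing the square,
\[
e^{\psi(y)/\varepsilon}=(2\pi)^{-d/2}\exp\Big(\frac{\|y\|^2}{2\varepsilon(\ell+\varepsilon)}\Big)\int\exp\Big(-\frac{\ell+\varepsilon}{2\varepsilon}\|v\|^2+\chi\Big(v+\frac{y}{\ell+\varepsilon}\Big)\Big)\,dv.
\]
The integral is log-convex in $y$. Therefore $V+\psi/\varepsilon$ is strongly convex with modulus
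\[
\frac1{\sigma^2}+\frac1{\varepsilon(\ell+\varepsilon)}=\frac1{\varepsilon\ell},
\]
where we used \eqref{eq:riccati}. By Lemma \ref{lem:cx} and scaling, conditionally on $U=u$ we have $Y-\nabla\varphi(u)\cx\calN(0,\varepsilon\ell I_d)$. By the same lemma, conditionally on $\{U\in P\}$, the centered version of $\nabla\varphi(U)$ is dominated by $\calN(0,\ell^2I_d)$. Apply these two facts in turn to a convex test function. Since $\ell^2+\varepsilon\ell=\sigma^2$, we obtain \eqref{eq:dom}.

\underline{Step 2}. Draw $X$ given $Y$, conditionally independently of $U$. Apply Lemma \ref{lem:partition} to $F(u):=\E[X\mid U=u]$, and let $W$ be the cell containing $U$. Given $W=P$, draw $U'\sim\mu_P$ independently of $(U,X,Y)$. Then $U'\sim\mu$, the cell $W$ is a function of $U'$, and
\[
\E[X\mid U']=\E[X\mid W]=0,\qquad I(U';X,Y)=I(W;Y).
\]
Let $\cov_P$ and $I_P$ be the covariance and the mutual information of $(U,Y)$ conditionally on $\{U\in P\}$. We have
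\[
\E\langle U-U',Y\rangle=\sum_P\mu(P)\cov_P,\qquad I(U;Y)=I(W;Y)+\sum_P\mu(P)I_P,
\]
and $I(U;Y)<\infty$ when $\varepsilon>0$. Using $(U',X,Y)$ as a competitor in \eqref{eq:vqr} gives
\begin{equation}\label{eq:loss}
\sfT^\varepsilon(\mu,\nu)-\OT^\varepsilon(\mu,\nu_Y)\le\sum_P\mu(P)\,(\cov_P-\varepsilon I_P).
\end{equation}

\underline{Step 3}. Fix a cell $P$ and work conditionally on $\{U\in P\}$. Let $U_0,Y_0$ be the centered versions of $U,Y$. Let $Q$ be a $d\times k$ matrix whose orthonormal columns span the $k$ leading eigenvectors of the covariance of $\mu_P$. Rotating the columns, we may assume $Q^\top\Sigma Q=\operatorname{diag}(s_1^2,\dots,s_k^2)$ with $s_1\ge\dots\ge s_k>0$. Cauchy's interlacing theorem gives $s_j\le\sigma_j$. By the Cauchy--Schwarz inequality and \eqref{eq:dom},
\[
\cov_P\le\E\langle Q^\top U_0,Q^\top Y_0\rangle+\sqrt{\tau_P\tr\Sigma}.
\]

By \eqref{eq:dom} and Strassen's theorem, there are martingale kernels taking $Q^\top U_0$ to $G\sim\calN(0,I_k)$ and $Q^\top Y_0$ to $H\sim\calN(0,Q^\top\Sigma Q)$. Apply them independently given $(U,Y)$. Then $\E\langle G,H\rangle=\E\langle Q^\top U_0,Q^\top Y_0\rangle$, and data processing gives $I(G;H)\le I_P$. By Lemma \ref{lem:gaussbound},
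\[
\cov_P-\varepsilon I_P\le\sum_{j=1}^kg_\varepsilon(\sigma_j)+\sqrt{\tau_P\tr\Sigma}.
\]
Insert this into \eqref{eq:loss}. The last term averages to at most $\sqrt{\delta\tr\Sigma}$. Letting $\delta\to0$ proves the inequalities in (i) and (ii).

\underline{Step 4}. In case (i), use coordinates in which $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$, and let $X$ consist of the first $k$ coordinates of $Y-m_Y$. Under any feasible coupling, $U_j$ and $Y_j$ are uncorrelated for $j\le k$. Lemma \ref{lem:gaussbound} then gives
\[
\sfT^\varepsilon(\mu,\nu)\ge\tfrac12\big(d+\E\|Y\|^2\big)-\sum_{j>k}g_\varepsilon(\sigma_j).
\]
Subtracting \eqref{eq:otvalue} proves the equality statement. \qed

\begin{thebibliography}{CCDG22}

\bibitem[A+05]{A05} N.~Alon, J.~Pach, R.~Pinchasi, R.~Radoi\v{c}i\'c, and M.~Sharir. Crossing patterns of semi-algebraic sets. \emph{J. Combin. Theory Ser. A}, 111, 2005.

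\bibitem[AC13]{AC13} B.~Andrews and J.~Clutterbuck. Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. \emph{Anal. PDE}, 6, 2013.

\bibitem[BW\"O20]{BWO23} Y.~Bai, X.~Wu, and A.~\"Ozg\"ur. Information constrained optimal transport: From Talagrand, to Marton, to Cover. arXiv:2008.10249, 2020.

\bibitem[B+23]{B23} N.~Belrose, D.~Schneider-Joseph, S.~Ravfogel, R.~Cotterell, E.~Raff, and S.~Biderman. LEACE: Perfect linear concept erasure in closed form. \emph{Adv. Neural Inf. Process. Syst.}, 36, 2023.

\bibitem[Caf00]{C00} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.

\bibitem[CCDG22]{CCDG22} G.~Carlier, V.~Chernozhukov, G.~De~Bie, and A.~Galichon. Vector quantile regression and optimal transport, from theory to numerics. \emph{Empir. Econ.}, 62, 2022.

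\bibitem[CCG16]{CCG16} G.~Carlier, V.~Chernozhukov, and A.~Galichon. Vector quantile regression: an optimal transport approach. \emph{Ann. Statist.}, 44, 2016.

\bibitem[CCG17]{CCG17} G.~Carlier, V.~Chernozhukov, and A.~Galichon. Vector quantile regression beyond the specified case. \emph{J. Multivariate Anal.}, 161, 2017.

\bibitem[CMS25]{CMS25} G.~Carlier, H.~Malamut, and M.~Sylvestre. Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization. arXiv:2511.16211, 2025.

\bibitem[CP23]{CP23} S.~Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math. Acad. Sci. Paris}, 361, 2023.

\bibitem[Cio21]{C21} K.~J. Ciosmak. Optimal transport of vector measures. \emph{Calc. Var. Partial Differential Equations}, 60, 2021.

\bibitem[Eld20]{E20} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.

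\bibitem[Fat18]{F18} M.~Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. \emph{Electron. Commun. Probab.}, 23, 2018.

\bibitem[FG06]{FG06} M.~Fradelizi and O.~Gu\'edon. A generalized localization theorem and geometric inequalities for convex bodies. \emph{Adv. Math.}, 204, 2006.

\bibitem[GA12]{GA12} A.~A. Gohari and V.~Anantharam. Evaluation of Marton's inner bound for the general broadcast channel. \emph{IEEE Trans. Inform. Theory}, 58, 2012.

\bibitem[GL10]{GL10} N.~Gozlan and C.~L\'eonard. Transport inequalities. A survey. \emph{Markov Process. Related Fields}, 16, 2010.

\bibitem[Gro03]{G03} M.~Gromov. Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.}, 13, 2003.

\bibitem[GM87]{GM87} M.~Gromov and V.~D. Milman. Generalization of the spherical isoperimetric inequality to uniformly convex Banach spaces. \emph{Compositio Math.}, 62, 1987.

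\bibitem[Har04]{H04} G.~Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields}, 130, 2004.

\bibitem[JMPC20]{J20} H.~Janati, B.~Muzellec, G.~Peyr\'e, and M.~Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. \emph{Adv. Neural Inf. Process. Syst.}, 33, 2020.

\bibitem[KW26a]{KW26} K.~Kato and B.~Wang. Entropic vector quantile regression: Duality and Gaussian case. arXiv:2602.11290, 2026.

\bibitem[KW26b]{KW26b} K.~Kato and B.~Wang. Sinkhorn algorithms for entropic vector quantile regression. arXiv:2603.21554, 2026.

\bibitem[Kla17]{K17} B.~Klartag. Needle decompositions in Riemannian geometry. \emph{Mem. Amer. Math. Soc.}, 249, 2017.

\bibitem[Liu26]{L26} J.~Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.

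\bibitem[LS93]{LS93} L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4, 1993.

\bibitem[Mar86]{M86} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32, 1986.

\bibitem[OV00]{OV00} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.

\bibitem[PW60]{PW60} L.~E. Payne and H.~F. Weinberger. An optimal Poincar\'e inequality for convex domains. \emph{Arch. Rational Mech. Anal.}, 5, 1960.

\bibitem[Str65]{S65} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36, 1965.

\bibitem[Tal96]{T96} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem[ZC\"OW26]{ZCOW26} J.~Zou, J.~Chen, A.~\"Ozg\"ur, and J.~Wang. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041, 2026.

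\end{thebibliography}
\end{document}
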